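# Sample Complexity of Nonconvex-Strongly Concave Minimax Problems with Decision-Dependent Distributions: A Transition at Dual Dimension $\kappa^{9/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to solve a smooth, unconstrained, nonconvex-strongly concave stochastic minimax problem with an unknown decision-dependent distribution (SMDD). The noise is bounded by $\sigma$, and stationarity is measured by the Moreau envelope of the primal function. Let $d_1,d_2$ be the primal and dual dimensions, $L$ the smoothness constant, $\kappa$ the condition number, $\Delta$ the initial gap, and $T=L\Delta\epsilon^{-2}$. When $T$ and $\kappa$ exceed a constant, and $d_1/T$ and $d_2$ exceed a logarithmic quantity, every randomized algorithm needs

$$\Omega\Big(\sigma^2L^3\Delta\,\epsilon^{-6}\,d_2^2\,\min\big\{\kappa,\ d_2^{4/9}+\sqrt{d_2/T}\big\}\Big)$$

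samples. We attain this bound up to logarithmic factors when $\kappa\le d_2^{5/9}$, $d_1\le d_2^{17/18}$, and the noise is sufficiently large relative to the accuracy. In this regime, for $T\ge d_2^{1/9}$, linear dependence on $\kappa$ is optimal down to $d_2=\kappa^{9/4}$. Below that dimension $\kappa$ disappears from the rate and the dimension exponent is $22/9$. The reason is that the dual geometry varies slowly along the primal path, so a learned perturbation distribution can be reused.

**Keywords:** Zeroth-order methods, stochastic minimax problems, decision-dependent distributions, sample complexity, lower bounds.

## 1 Introduction

When two firms compete on prices, the demand they observe depends on the prices they post. Wood and Dall'Anese [15] model such situations by SMDD. We consider the unconstrained problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}F(x,y):=\mathbb E_{\xi\sim\mathcal D(x,y)}[f(x,y,\xi)],\tag{1}$$

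where the map $\mathcal D$ is accessible only through samples. Luo and Liu [12] propose zeroth-order descent ascent methods for the nonconvex-strongly concave case with a compact dual domain. They state a sample complexity of $\mathcal O(d^2\kappa^4\epsilon^{-6})$, where $d=d_1+d_2$, and leave open which dependence on $d$ and $\kappa$ is necessary.

There is a natural guess. Problem (1) reduces to $\mathcal O(T)$ proximal subproblems, and a routine analysis solves each with $\mathcal O((d_1^2+\kappa d_2^2)\epsilon^{-4})$ samples. With stochastic gradients, the analogous product is optimal among zero-respecting algorithms [16, 18]. We show that for SMDD the guess is correct only in high dual dimension. Our contributions are as follows.

- We propose the Geometry-Reusing Zeroth-Order method (GR-ZO). Under bounded noise, it replaces the factor $d_1^2+\kappa d_2^2$ in the leading term by
$$\kappa d_1^2+d_2^2\big(d_2^{4/9}+\sqrt{d_2/T}+\kappa^{4/5}\big),$$
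up to logarithms (Theorem 1).

- We prove the lower bound in the abstract, under the size conditions stated there (Theorem 2). It holds even if the algorithm knows $f$ and observes $\xi$.

- The bounds determine the complexity up to logarithms when, in addition, $\kappa\le d_2^{5/9}$, $d_1\le d_2^{17/18}$ and the noise dominates (Corollary 1). For example, if $\kappa=\sqrt{d_2}$, the optimal cost per subproblem scales as $d_2^{5/2}$ for constant $T$ and as $d_2^{22/9}$ for $T\ge d_2^{1/9}$. Thus $T$ subproblems cost polynomially less than $T$ times one. We do not determine the optimal rate outside this regime.

We now describe the closest earlier work.

**Minimax and Decision-Dependent Optimization.** Hikima and Takeda [10] obtain $\mathcal O(d^2\epsilon^{-6})$ samples for decision-dependent minimization. The Moreau criterion follows [7], and its use with proximal subproblems in minimax optimization is standard [17]. Our hard instance uses the random rotation and soft projection of Carmon et al. [5].

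**Bandit Convex Optimization.** Lattimore and György [11] learn a Gaussian perturbation by accumulating Hessian estimates, and we use their update. Rajaraman and Han [14] hide a minimizer inside an unknown tube, which gives a $d^{5/2}$ lower bound for one convex problem. We use their tube. The new points here are that the geometry can be reused, and that a hard instance must replace its tubes gradually. Both effects lead to the exponent $22/9$.

**Other Tools.** Our subproblem solver combines perturbed leaders [1], online averaging [6] and multilevel debiasing [2, 4]. Lemma 3 plays the role of the mean-width estimates of [8, 13], extended to nonsymmetric bodies in [3]. We prove it directly, using a polynomial inequality in the spirit of Pisier's argument.

Section 2 gives the assumptions and estimators. Section 3 presents and analyzes GR-ZO. Section 4 proves the lower bound.

## 2 Preliminaries

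The letters $c,C$ denote positive absolute constants, and $B(z,r)$ is a closed Euclidean ball. For random vectors, $\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y\rangle$. Let $\Phi(x)=\max_yF(x,y)$, and let $(x_0,y_0)$ be the initial point.

**Assumption 1.** $F$ is $L$-smooth on $\mathbb R^{d_1+d_2}$ and $(L/\kappa)$-strongly concave in $y$.

**Assumption 2.** $\Phi(x_0)-\inf\Phi\le\Delta$ and $(L/\kappa)\|y_0-\arg\max_yF(x_0,y)\|^2\le\Delta$.

**Assumption 3.** For all $(x,y)$, $|f(x,y,\xi)-F(x,y)|\le\sigma$ almost surely under $\mathcal D(x,y)$.

Let $M(w)=\min_x\{\Phi(x)+L\|x-w\|^2\}$. We call $w$ *$\epsilon$-stationary* if $\|\nabla M(w)\|\le\epsilon$. Define

$$T=L\Delta\epsilon^{-2},\qquad S=\sigma^2L^2\epsilon^{-4},\qquad\iota=\log(8d\kappa T),\qquad\bar S=S+(d\kappa\iota)^{C_0}T,$$

where $T\ge1$ and $C_0$ is a sufficiently large absolute constant. For fixed problem parameters, $\bar S\le2S$ once $\epsilon$ is small. The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide fixed powers of $\iota$. The letter $P$ denotes quantities bounded by $(d\kappa\iota)^C$, with $C$ independent of $C_0$.

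### 2.1 Proximal Subproblems

Until the end of Section 3, choose units so that $L=1$ and $\epsilon=11$, and increase $\sigma$ so that $\sigma^2=11^4\bar S$. Put

$$\|(x,y)\|_*^2=\|x\|^2+\|y\|^2/\kappa,\qquad\mathcal L_w(x,y)=F(x,y)+\|x-w\|^2.$$

The function $\mathcal L_w$ is 1-strongly convex in $x$. It has a unique saddle point $z_w=(x_w,y_w)$, with value $M(w)$, and $\nabla M(w)=2(w-x_w)$.

For a Gaussian law or point mass $\nu$ on $\mathbb R^{d_2}$, let $\mathcal L_w(x,\nu)=\mathbb E_{Y\sim\nu}\mathcal L_w(x,Y)$ and let $x_w(\nu)$ be its minimizer. Define the dual gap

$$\gamma_w(\nu)=M(w)-\mathcal L_w(x_w(\nu),\nu).$$

**Lemma 1.** For all $w,w',\nu$:

(a) $\|x_w(\nu)-x_w\|^2\le2\gamma_w(\nu)$ and $\|\mathbb E_\nu Y-y_w\|^2\le2\kappa\gamma_w(\nu)$.

(b) $\gamma_{w'}(\nu)\le2\gamma_w(\nu)+4\|w-w'\|^2$ and $\|z_w-z_{w'}\|_*\le4\|w-w'\|$.

(c) If two functions satisfying Assumption 1 differ by at most $\delta$, their saddle points $z_w$ differ by at most $\sqrt{2\delta}$ in $\|\cdot\|_*$.

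*Proof.* Jensen's inequality and strong concavity give
$$\mathcal L_w(x_w,\nu)\le M(w)-\|\mathbb EY-y_w\|^2/(2\kappa).$$
This proves the second part of (a), and that $\gamma_w\ge0$.

Both terms of $\gamma_w$ are Moreau envelopes of 1-weakly convex functions. They are 2-smooth in $w$, and their proximal maps are 2-Lipschitz. Thus $\gamma_w$ is nonnegative and 4-smooth, so $\|\nabla_w\gamma_w\|^2\le8\gamma_w$. Since $\nabla_w\gamma_w=2(x_w(\nu)-x_w)$, this completes (a). Smoothness then gives the first part of (b). In particular $\gamma_w(y_{w'})\le4\|w-w'\|^2$, which with (a) gives the second part.

For (c), add the inequality $\frac12\|z_w-z'_w\|_*^2\le\mathcal L_w(x'_w,y_w)-\mathcal L_w(x_w,y'_w)$ to its counterpart for the other function. □

From now on, replace $F$ by $\mathbb EF(x+v,y)$ with $v\sim\mathcal N(0,I/d_1)$. This preserves Assumption 1 and changes $F$ and $M$ by at most $1/2$. The change in $M$ is 4-smooth, so its gradient has norm at most $\sqrt8$. It therefore suffices to achieve $\|\nabla M\|\le8$.

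### 2.2 Gradient and Hessian Estimators

Let $\hat f$ denote a fresh observation of the original loss. Draw $v$ as above and $u\sim\mathcal N(0,\Sigma)$, put $\Lambda=\Sigma^{-1}$, and define

$$\begin{aligned}
G^x&=\tfrac{d_1}2[\hat f(x+v,y+u)-\hat f(x-v,y+u)]\,v,\\
G^y&=\tfrac12[\hat f(x+v,y+u)-\hat f(x+v,y-u)]\,\Lambda u,\\
\hat H&=\tfrac12[2\hat f(x+v,y)-\hat f(x+v,y+u)-\hat f(x+v,y-u)]\,(\Lambda uu^\top\Lambda-\Lambda).
\end{aligned}$$

By Gaussian integration by parts, they are unbiased for $\nabla_xF_\Sigma$, $\nabla_yF_\Sigma$ and $-\nabla_y^2F_\Sigma$, where $F_\Sigma(x,y)=\mathbb EF(x,y+u)$.

Each estimator is the sum of a *signal part*, in which observations are replaced by their means, and a *noise part*. We use them only when $P^{-1}I\preceq\Sigma\preceq PI$, and only within distance $P$ of some $z_w$ with $M(w)-\inf M\le CT$. There $\|\nabla F\|\le C\sqrt T+P$, so the signal parts have second moments at most $PT$. By the choice of $C_0$, this is smaller than $\sigma^2$ by any required factor $P$.

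The noise parts of $G^x$ and $G^y$ have second moments at most $\sigma^2d_1^2$ and $\sigma^2\operatorname{tr}\Lambda$. Moreover,

$$\text{the noise part of }G^y\ \preceq_{\rm cx}\ \mathcal N(0,\sigma^2\Lambda),\tag{2}$$

where $\preceq_{\rm cx}$ compares expectations of all convex functions. Indeed, given $(u,v)$, a centered variable in $[-\sigma,\sigma]$ is dominated by an independent random sign times $\sigma$. This order is preserved under independent sums.

**Lemma 2.** (a) Let $\mathcal T$ be $m$-strongly monotone on a closed convex set, and let $z^*$ solve its variational inequality. Suppose that unbiased estimates $g$ of $\mathcal T$ satisfy $\mathbb E\|g-\mathcal T(z^*)\|^2\le V$ on this set. Then $n$ projected steps of sizes $1/(mt)$ give mean squared error at most $V/(m^2n)$.

(b) Suppose that $\mathbb E\|Z_j-z\|^2\le V2^{-j}$ for $0\le j\le\bar j$. Draw $J\in\{0,\dots,\bar j\}$ with $\Pr(J=j)=2^{-j}$ for $j\ge1$. Using three independent runs, form the *debiased estimate*
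$$\hat Z=Z_0+\mathbf 1_{J\ge1}2^J(Z_J-Z_{J-1}).$$
Then $\|\mathbb E\hat Z-z\|^2\le V2^{-\bar j}$, $\mathbb E\|\hat Z-z\|^2\le C(\bar j+1)V$ and $\mathbb E2^J\le\bar j+1$.

*Proof.* (a) The point $z^*$ is fixed by the exact projected step. Hence the errors satisfy $e_{t+1}\le(1-2/t)e_t+V/(mt)^2$, and induction applies. (b) The mean telescopes to $\mathbb EZ_{\bar j}$, and each level contributes at most $CV$ to the second moment. □

## 3 GR-ZO: Algorithm and Convergence Analysis

### 3.1 GR-ZO algorithm

Set
$$R^2=\max\{d_2^{4/9},\ \sqrt{d_2/T},\ \kappa^{4/5}\}.$$
Algorithm 1 learns a Gaussian law with dual gap about $R$. Algorithm 2 uses this law to solve a subproblem to constant accuracy. By Lemma 1(b), the law remains useful for $\sqrt R$ unit steps of the outer loop, Algorithm 3.

**Algorithm 1: Geometry$(w,z^\circ)$, where $z^\circ=(x^\circ,y^\circ)$**

1. Set $n=\lceil C\iota\sigma^2(d_1^2+(d_2+\kappa)d_2^2/R^2)\rceil$, $\eta=8/n$ and $\beta=d_2/(Rn)$.
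2. Let $\mathcal Y=B(y^\circ,20\sqrt{\kappa R})$ and $\mathcal X=B(x^\circ,P)$. Initialize $(x_1,\mu_1)=z^\circ$ and $\Lambda_1=I/\kappa$.
3. For $t=1,\dots,n$, evaluate the estimators at $(x_t,\mu_t)$ with $\Sigma_t=\Lambda_t^{-1}$, and update
$$x_{t+1}=\operatorname{proj}_{\mathcal X}\big(x_t-\eta(G^x+2(x_t-w))\big),$$
$$\mu_{t+1}=\operatorname{proj}_{\mathcal Y}(\mu_t+\kappa\eta G^y),\qquad\Lambda_{t+1}=\Lambda_t+\beta\hat H.$$
Abort if an eigenvalue of $\Lambda_{t+1}$ leaves $[1/(2\kappa),4d_2/R]$.
4. Return the averages $\bar x,\bar\mu$ over $t\le n$, and $\Sigma=\Lambda_{n+1}^{-1}/4$.

**Algorithm 2: Solve$(w',z^\circ;\bar x,\bar\mu,\Sigma)$**

1. Set $\omega=\iota^C$, $\alpha=1/(\omega R)$, $N=\lceil\omega^2\kappa\rceil$ and $\bar j=\lceil2\log_2N\rceil$. Take $b$ from Lemma 4. Define
$$\nu_y=\mathcal N((1-\alpha)y+\alpha\bar\mu,\alpha^2\Sigma),\qquad\psi(y)=\min_x\mathcal L_{w'}(x,\nu_y),$$
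$$\rho(s)=-F_{(R/d_2)I}(\bar x,s)/R+\|s-y^\circ\|^2/\kappa\quad\text{on }\mathcal B=B(y^\circ,5\sqrt\kappa).$$
2. Initialize $\theta_0=0$, $a_0=1$ and $\tilde y_0=y^\circ$.
3. For $t=1,\dots,N$:
   - Form a debiased estimate $g_t$ of $\nabla\psi(\tilde y_{t-1})$, with level $J_t$.
   - Set $\theta_t=\theta_{t-1}+\omega g_t/N$ and $a_t=a_{t-1}+2^{J_t}/(2N)$.
   - Draw $\Gamma_t\sim\mathcal N(0,b^2\Sigma^{-1})$. Form a debiased estimate $\hat s_t$ of $s_t=\arg\max_{s\in\mathcal B}\{\langle\theta_t+\Gamma_t,s\rangle-a_t\rho(s)\}$.
   - Set $\tilde y_t=\tilde y_{t-1}+(\hat s_t-\tilde y_{t-1})/t$.
4. Return an estimate of $x_{w'}(\nu_{\tilde y_N})$, together with the mean of $\nu_{\tilde y_N}$.

The estimates are specified in the proof of Lemma 5. All primal iterations are projected onto balls $B(x^\circ,P)$, large enough to contain every minimizer $x_w(\nu)$ that occurs.

**Algorithm 3: GR-ZO**

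1. Set $w=x_0$, and compute an estimate $\hat z=(\hat x,\hat y)$ of $z_w$ as in the proof of Theorem 1.
2. While $\|\hat x-w\|>3$:
   - At the first iteration and every $\lfloor\sqrt R\rfloor$ iterations thereafter, run $\lceil C\iota\rceil$ independent copies of Geometry$(w,\hat z)$.
   - Set $w\leftarrow w+(\hat x-w)/\|\hat x-w\|$, and run Solve$(w,\hat z;\cdot)$ with each stored geometry.
   - Replace $\hat z$ by an output within $\|\cdot\|_*$-distance $2/3$ of a majority of the outputs.
3. Return $w$.

### 3.2 Convergence analysis of GR-ZO

In this subsection, $Z$ denotes a fresh standard Gaussian vector in $\mathbb R^{d_2}$.

**Lemma 3.** Let $\varphi,h$ be convex and $K$-smooth. For every integer $m\ge1$,

$$\operatorname{tr}\big(\mathbb E\nabla^2\varphi(Z)\,\mathbb E\nabla^2h(Z)\big)\le4m^2\big(\operatorname{Cov}(\nabla\varphi(Z),\nabla h(Z))+2^{-m}d_2K^2\big).$$

*Proof.* Let $Z_t=tZ+\sqrt{1-t^2}Z'$, where $Z'$ is an independent copy of $Z$, and let $Q(t)=\operatorname{Cov}(\nabla\varphi(Z),\nabla h(Z_t))$. The Hermite expansion gives $Q(t)=\sum_{k\ge1}q_kt^k$. The Cauchy–Schwarz and Poincaré inequalities give $\sum|q_k|\le d_2K^2$. Also,

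$$Q'(t)=\mathbb E\operatorname{tr}(\nabla^2\varphi(Z)\nabla^2h(Z_t))\ge0.$$

Hence $0\le Q\le Q(1)$ on $[0,1]$. On $[0,1/2]$, the degree-$m$ Taylor polynomial of $Q$ is therefore bounded in absolute value by $Q(1)+2^{-m}d_2K^2$. Markov's inequality for polynomials bounds $Q'(0)$ by $4m^2$ times this quantity. □

**Lemma 4.** Suppose that $\|z^\circ-z_w\|_*\le5$. Let $m=\lceil C\iota\rceil$, $b=1/(32d_2m^2)$ and $\nu=\mathcal N(\bar\mu,\Sigma)$. With probability at least $0.95$, Algorithm 1 does not abort and the following statements hold.

(i) $\gamma_w(\nu)\lesssim R$.

(ii) Let $\rho$ be any closed, proper, $(1/\kappa)$-strongly convex function with domain in $\mathcal Y$. Let $\Gamma=b\Sigma^{-1/2}Z$, and let $s(Z)$ maximize $\langle\Gamma,s\rangle-\rho(s)$. Then

$$\mathbb E\langle\Gamma,s(Z)\rangle\le\frac{M(w)-\mathbb E\mathcal L_w(\bar x,s(Z))}{R}+\tilde{\mathcal O}(1).$$

*Proof.* **Step 1: concentration.** Let $H_t=-\nabla_y^2F_{\Sigma_t}(x_t,\mu_t)$, so that $0\preceq H_t\preceq I$. The matrices $\bar\Lambda_t=I/\kappa+\beta\sum_{i<t}H_i$ are increasing and bounded by $2d_2I/R$. Stop the process when $\bar\Lambda_t/2\preceq\Lambda_t\preceq2\bar\Lambda_t$ first fails.

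The martingale $\Lambda_t-\bar\Lambda_t$ splits into signal and noise parts. By Doob's inequality, the expected maximal squared norm of the signal part is at most $4\beta^2nP$. So it stays below $1/(16\kappa)$ with probability $0.99$.

For the noise part, fix a unit vector $e$ and a dyadic level $\ell\in[1/\kappa,4d_2/R]$. Keep only the increments with $e^\top\bar\Lambda_te\le\ell$. Their quadratic forms in $e$ are centered and bounded by $4\beta\sigma\ell|\chi_1^2-1|$. By Bernstein's maximal inequality, their partial sums exceed $\ell/32$ in absolute value with probability at most

$$2\exp\big(-c\min\{(\beta^2\sigma^2n)^{-1},(\beta\sigma)^{-1}\}\big)\le e^{-C'd_2\iota}.$$

Here $C'$ grows with the constant in $n$. Take a union bound over $\ell$ and over a net of the sphere with mesh $c/(\kappa d_2)$. Together with the signal bound, this gives $|e^\top(\Lambda_t-\bar\Lambda_t)e|\le e^\top\bar\Lambda_te/8$ on the net. The same bound with $1/4$ in place of $1/8$ follows on the whole sphere. Thus the process is never stopped, with probability at least $0.98$.

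Since $\beta H_t\preceq\bar\Lambda_t$, the stopped process always satisfies

$$\frac1n\sum_t\operatorname{tr}(H_t\Sigma_t)\le\frac4{\beta n}\log\det(\kappa\bar\Lambda_{n+1})\lesssim R.\tag{3}$$

If it is never stopped, then with $\bar H=\frac1n\sum_tH_t$,

$$\Sigma\preceq\Sigma_t\ \text{ for all }t,\qquad\Sigma^{-1}\preceq8I/\kappa+8d_2\bar H/R.\tag{4}$$

**Step 2: regret.** Let $\nu_t=\mathcal N(\mu_t,\Sigma_t)$, and let $p_t,q_t$ be the gradients of $\mathcal L_w(x_t,\nu_t)$ in $x_t$ and $\mu_t$. Define

$$\mathcal E=\sup_{z=(x,y)\in\mathcal X\times\mathcal Y}\Big\{\frac1n\sum_t[\langle p_t,x_t-x\rangle+\langle q_t,y-\mu_t\rangle]-\frac18\|z-z^\circ\|_*^2\Big\}.$$

In the norm dual to $\|\cdot\|_*$, the gradient estimates have second moment $V\le C\sigma^2(d_1^2+\kappa d_2^2/R)$. The projected gradient inequality contributes $\|z-z^\circ\|_*^2/16$ and a term of mean at most $\eta V/2$. Young's inequality bounds the pairing of the average estimation error with $z-z^\circ$ by $\|z-z^\circ\|_*^2/16$ and a term of mean at most $4V/n$. The remaining term is centered. Hence $\mathbb E\mathcal E\le8V/n\lesssim R$.

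For $X_t\sim\nu_t$ and any random $s$, concavity and Gaussian integration by parts give

$$\mathbb E\mathcal L_w(x_t,s)\le\mathcal L_w(x_t,\nu_t)+\operatorname{tr}(H_t\Sigma_t)+\mathbb E\langle\nabla_yF(x_t,X_t),s-\mu_t\rangle.\tag{5}$$

Convexity gives $\mathcal L_w(x_t,\nu_t)\le\mathcal L_w(x,\nu_t)+\langle p_t,x_t-x\rangle$. Taking $(x,s)=z_w$ and using (3) shows that $\mathcal E\ge-\tilde{\mathcal O}(R)$ always. By Markov's inequality, $\mathcal E\lesssim R$ with probability $0.99$. Fix a run on which this bound and (4) hold.

**Step 3: conclusions.** Write $X_t=\mu_t+\Sigma^{1/2}Z+(\Sigma_t-\Sigma)^{1/2}Z'$, and let
$$h(Z)=-\frac1n\sum_t\mathbb E_{Z'}F(x_t,X_t).$$
This function is convex, and $\mathbb E\nabla^2h=\Sigma^{1/2}\bar H\Sigma^{1/2}$. Average (5) over $t$ and apply Jensen's inequality in both variables. For every $x\in\mathcal X$ and every $\mathcal Y$-valued $s=s(Z)$, we obtain

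$$\mathbb E\mathcal L_w(\bar x,s)+\operatorname{Cov}(\Sigma^{-1/2}s,\nabla h)\le\mathcal L_w(x,\nu)+\tfrac18\|(x,\mathbb Es)-z^\circ\|_*^2+\tilde{\mathcal O}(R).\tag{6}$$

Take $s=y_w$ and $x=x_w(\nu)$. The left side is at least $M(w)$. By Lemma 1(a), the right side is at most $M(w)-\gamma_w(\nu)/2+\tilde{\mathcal O}(R)$. This proves (i).

For (ii), let $\varphi(Z)=\rho^*(b\Sigma^{-1/2}Z)/b$, where $\rho^*$ is the convex conjugate, and let $U=\mathbb E\nabla^2\varphi$. Then $\nabla\varphi=\Sigma^{-1/2}s$, $\nabla^2\varphi\preceq b\kappa\Sigma^{-1}$, and $\mathbb E\langle\Gamma,s\rangle=b\operatorname{tr}U$. Both $\varphi$ and $h$ are $C\kappa d_2$-smooth. By (4) and Lemma 3,

$$b\operatorname{tr}U\le8b^2d_2+\frac{8bd_2}R\operatorname{tr}(U\,\mathbb E\nabla^2h)\le2+\frac{\operatorname{Cov}(\nabla\varphi,\nabla h)}R.$$

Apply (6) with $x=x_w$, and use $\mathcal L_w(x_w,\nu)\le M(w)$. □

**Lemma 5.** Suppose that the geometry was computed at $w$ under the hypothesis of Lemma 4 and satisfies its conclusions. Let $\|w'-w\|\le\sqrt R$, and let the input of Algorithm 2 satisfy $\|z^\circ-z_{w'}\|_*\le5$. With probability at least $0.9$, Algorithm 2 returns a point within $\|\cdot\|_*$-distance $1/3$ of $z_{w'}$, using

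$$\tilde{\mathcal O}\big(\sigma^2(\kappa d_1^2+R^2d_2^2+\kappa^2d_2^2/R^3)\big)\quad\text{samples}.$$

*Proof.* In the error bounds below, hidden factors depend on $\omega$ only through $\log N$. Let $y^*=y_{w'}$. Then $y^*\in\mathcal B$, and $\mathcal B\subset\mathcal Y$ by Lemma 1(b). The function $\psi$ is concave and 2-smooth. Concavity of $F(x,\cdot)$ and Lemmas 1(b) and 4(i) give

$$0\le M(w')-\psi(y^*)\le\alpha\gamma_{w'}(\nu)\lesssim1/\omega.\tag{7}$$

**Step 1: the estimates.** The level-$j$ estimate of $s_t$ applies Lemma 2(a) to $\rho-\langle\theta_t+\Gamma_t,\cdot\rangle/a_t$. This function is $(2/\kappa)$-strongly convex, and $V\le C\sigma^2d_2^2/R^3$. Thus $C2^j\kappa\sigma^2d_2^2/R^3$ samples give mean squared error $\kappa2^{-j}$. After debiasing, $\hat s_t$ has conditional bias at most $\sqrt\kappa/N$ and mean squared error $\lesssim\kappa$.

The level-$j$ estimate of $\nabla\psi(y)$ first estimates $x_{w'}(\nu_y)$ to mean squared error $2^{-j}$, using $C2^j\sigma^2d_1^2$ samples. It then averages $2^jn_y$ copies of $(1-\alpha)G^y$, evaluated at this primal estimate with the mean and covariance of $\nu_y$. Here

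$$n_y=\lceil16\omega^2\sigma^2/(\alpha^2b^2N)\rceil.$$

Write $g_t=\bar g_t+e_t+\zeta_t$. The vector $\bar g_t$ is the conditional mean, $e_t$ is the centered signal part (including the primal error), and $\zeta_t$ is the noise part of the $G^y$'s. Let $v_t=2^{J_t}/N$. Lemma 2(b) and (2) give

$$\|\bar g_t-\nabla\psi(\tilde y_{t-1})\|\le C/N,\qquad\mathbb E\|e_t\|^2\lesssim1,\qquad2\omega\zeta_t/N\preceq_{\rm cx}\sqrt{v_t}\,\Gamma.\tag{8}$$

The last relation holds conditionally on the past and on $J_t$. The total expected cost of the $N$ rounds has the stated order.

**Step 2: a potential.** For $a\ge1$, let

$$\Pi(\theta,a)=\mathbb E\max_{s\in\mathcal B}\{\langle\theta+\Gamma,s-y^*\rangle-a(\rho(s)-\rho(y^*))\}\ge0.$$

It is jointly convex, and $(\kappa/2)$-smooth in $\theta$. We have $F-R/2\le F_{(R/d_2)I}\le F$, and Lemma 1(b) gives $\mathcal L_w(\bar x,y^*)\ge M(w)-4R$. Therefore

$$\rho(s)-\rho(y^*)\ge(M(w)-\mathcal L_w(\bar x,s))/R-30.$$

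Lemma 4(ii) now shows that $W:=\Pi(0,1)\lesssim1$.

If $\Gamma'$ is an independent copy of $\Gamma$, then $\Gamma+\sqrt v\,\Gamma'\preceq_{\rm cx}(1+v)\Gamma$. Subadditivity of the maximum yields

$$\mathbb E\Pi(\theta+\sqrt v\,\Gamma',a+v)\le\Pi(\theta,a)+vW.\tag{9}$$

The point $(\theta_t-\omega\bar g_t/N,a_t)$ is the midpoint of $(\theta_{t-1}+2\omega e_t/N,a_{t-1})$ and $(\theta_{t-1}+2\omega\zeta_t/N,a_{t-1}+v_t)$. Use smoothness at the first point and (8)–(9) at the second. Since $\nabla_\theta\Pi(\theta_t,a_t)=\mathbb E_{\Gamma_t}s_t-y^*$, convexity gives

$$\mathbb E\Pi(\theta_t,a_t)\le\mathbb E\Pi(\theta_{t-1},a_{t-1})+\frac\omega N\mathbb E\langle\bar g_t,s_t-y^*\rangle+\frac{\kappa\omega^2\mathbb E\|e_t\|^2}{2N^2}+\frac W2\mathbb Ev_t.$$

Summing over $t$, we obtain

$$\frac1N\sum_t\mathbb E\langle\bar g_t,y^*-s_t\rangle\lesssim1/\omega.\tag{10}$$

**Step 3: averaging.** Smoothness and concavity of $\psi$ give

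$$t\psi(\tilde y_t)\ge(t-1)\psi(\tilde y_{t-1})+\psi(y^*)+\langle\nabla\psi(\tilde y_{t-1}),\hat s_t-y^*\rangle-\|\hat s_t-\tilde y_{t-1}\|^2/t.$$

Both $\hat s_t$ and $\tilde y_t$ have mean squared distance $\lesssim\kappa$ from $y^*$. Since $\psi\le M(w')$, (7) gives $\|\nabla\psi(y^*)\|\lesssim1$, and so $\mathbb E\|\nabla\psi(\tilde y_t)\|\lesssim\sqrt\kappa$. The two biases from Step 1 thus change (10) by $\lesssim\kappa/N$. Summing and using (7),

$$\mathbb E\gamma_{w'}(\nu_{\tilde y_N})\lesssim1/\omega+\kappa/N.$$

For a large enough exponent in $\omega=\iota^C$, this is below any prescribed constant. Estimate $x_{w'}(\nu_{\tilde y_N})$ at a large constant level, and apply Lemma 1(a) and Markov's inequality. Finally, stop the algorithm at 100 times the bound on its expected cost. □

**Theorem 1 (Upper Bounds).** Suppose that Assumptions 1–3 hold and $T\ge1$. With probability at least $0.9$, an $\epsilon$-stationary point can be found with each of the following numbers of samples.

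(i) **With reused geometry (GR-ZO):**
$$\tilde{\mathcal O}\Big(\bar ST\big[\kappa d_1^2+d_2^2\big(d_2^{4/9}+\sqrt{d_2/T}+\kappa^{4/5}\big)\big]\Big).$$

(ii) **With isotropic perturbations:** $\tilde{\mathcal O}\big(\bar ST[d_1^2+\kappa d_2^2]\big)$.

*Proof.* We maintain $\|\hat z-z_w\|_*\le1$. After a unit step, Lemma 1(b) shows that $\hat z$ is within 5 of the new saddle point. By Lemmas 4–5 and Hoeffding's inequality, except with probability $c/(T+\iota)$, at least 85% of the stored geometries are good and a majority of the outputs are within $1/3$ of that saddle point. The selection rule then restores the invariant.

At termination, $\|\nabla M(w)\|=2\|w-x_w\|\le8$. Otherwise, 2-smoothness shows that a step decreases $M$ by at least $2(3-1)-1=3$. There are therefore $\mathcal O(T)$ steps.

We next establish the invariant at $w=x_0$. For the original function, $\|x_w-x_0\|^2\le\Delta$ and $F(x_0,y_w)\ge\Phi(x_0)-\Delta$. With Assumption 2, this puts $(x_0,y_0)$ within $C\sqrt T$ of its saddle point. Run the geometry, solve and selection steps at $w=x_0$ with length units $2^i$, for $i=\lceil\log_2(C\sqrt T)\rceil,\dots,0$. At each scale, smooth the original function in $x$ in the current units; the noise bound $\sigma$ remains valid. By Lemma 1(c), the saddle point at scale $i$ is within $2^i$ of the original one. Hence the output at scale $i$ is within $5\cdot2^{i-1}$ of the next saddle point, as required. This adds $\mathcal O(\iota)$ calls to each subroutine.

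Up to logarithms, the total cost is $\sigma^2$ times

$$T\Big(\kappa d_1^2+R^2d_2^2+\frac{\kappa^2d_2^2}{R^3}\Big)+\Big(1+\frac T{\sqrt R}\Big)\Big(d_1^2+\frac{(d_2+\kappa)d_2^2}{R^2}\Big).$$

Since $\kappa^2\le R^5$, $d_2\le R^{9/2}$ and $d_2\le TR^4$, this is $\mathcal O(T(\kappa d_1^2+R^2d_2^2))$. This proves (i).

For (ii), replace Algorithms 1–2 by Lemma 2(a). Apply it to the saddle operator of $F_{cI/d_2}+\|x-w\|^2$ in the coordinates $(x,y/\sqrt\kappa)$, on the ball of radius 6 around $z^\circ$. The operator is 1-strongly monotone, and $V\le C\sigma^2(d_1^2+\kappa d_2^2)$. Lemma 1(c) controls the smoothing error. □

**Remark 1.** At the final $w$, continue halving the length unit with the solver from (ii) until it reaches $c/\kappa$. Since $\Phi$ is $2\kappa L$-smooth, this gives a point with $\|\nabla\Phi\|\le2\epsilon$. The additional cost is $\tilde{\mathcal O}(\bar S\kappa^4(d_1^2+\kappa d_2^2))$, which is of order $\epsilon^{-4}$.

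## 4 Lower Bound: Construction and Analysis

The hard instance is a chain of $n$ primal directions. The $t$-th direction becomes visible only after the algorithm finds a dual vector $\theta_t$, which is concealed by a tube. One primal coordinate acts as a clock: it selects the current $\theta_t$ and slowly replaces the tube. Auxiliary notation in this section is independent of Section 3.

### 4.1 The hard instance

Let $m=\lfloor d_2/3\rfloor$, $R\ge C$ and $k=\lceil\sqrt R\rceil$. Write $x=(r,x')\in\mathbb R\times\mathbb R^{d_1-1}$ and $y=(a,b_0,b_1)\in(\mathbb R^m)^3$. Leftover dual coordinates enter only through $\|y\|$. Indices of $b$ are read modulo 2. Index $t\in\{1,\dots,n\}$ belongs to *block* $\lceil t/k\rceil$. Draw independently:

- a uniformly random orthonormal frame $U=(u_1,\dots,u_n)$ in $\mathbb R^{d_1-1}$;
- vectors $\theta_t\sim\mathcal N(0,I_m/m)$, conditioned on $\|\theta_t\|\le2$;
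- for each block $j$, an $m\times m$ matrix $W_j$ with independent $\mathcal N(0,1/m)$ entries, conditioned on $\|W_j\|_{\rm op}\le3$.

Fix the following smooth functions, with bounded first and second derivatives.

- $\psi$ is convex, zero on $(-\infty,-1]$, and the identity on $[1,\infty)$. The smooth maximum $p\vee q:=p+\psi(q-p)$ is convex and nondecreasing in $(p,q)$.
- $g$ is nondecreasing, zero on $(-\infty,1/2]$, and one on $[3/4,\infty)$.
- $G$ is bounded, nondecreasing, zero on $(-\infty,1/4]$, and satisfies $G'\ge1$ on $[1/2,3/4]$.
- $h(s)=1/(1+e^{-s})$ and $J(\alpha)=\psi(\alpha-2)/2$.
- $\beta\ge0$ is supported in $[-3/4,3/4]$, and its integer translates sum to one. Let $\bar\beta(r)=\int_{-\infty}^r\beta$.
- $\chi_j\in[0,1]$ equals one on $[(j-1)k,jk+1]$ and vanishes beyond distance $k/4$ from this interval. It satisfies $|\chi_j'|\le C/k$ and $|\chi_j''|\le C/k^2$.

At any $r$, at most one $\chi_j$ of each parity is nonzero. Let $[v]=\sqrt{1+\|v\|^2}$, and set

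$$\varrho=A_3\sqrt n,\qquad\pi(x')=x'/[x'/\varrho],\qquad s=U^\top\pi(x').$$

Write $g_t=g(s_t)$, with $g_t=1$ for $t\le0$ and $g_t=0$ for $t>n$. Define

$$\begin{aligned}
o(y)&=8([y]-100R),\qquad w_0=0\vee o,\qquad w_j=[W_ja-b_j]\vee o,\\
Q(r,y)&=2w_0+\textstyle\sum_j\chi_j(r)(w_j-w_0)+4[a/R],\\
q_t&=100-\alpha_t+g_{t-1}h(s_t)J(\alpha_t),\qquad\alpha_t=\langle\theta_t,a\rangle/R,\\
K(r,s,y)&=-Q-\textstyle\sum_{t=1}^n\beta(r-t)\psi(q_t-Q)-\|y\|^2/(100R)^2,\\
V(r,s)&=\textstyle\sum_{t\in\mathbb Z}\big\{g_t(1-\bar\beta(r-t-\tfrac12))+(1-g_t)\bar\beta(r-t-\tfrac12)\big\}.
\end{aligned}$$

The last sum is locally finite. The objective is

$$F(x,y)=K+A_1V-A_2\sum_{t=1}^nG(s_t)-\sum_{t=1}^{n-1}g_{t+1}h(s_t)+\lambda\varrho^2[x'/\varrho].\tag{11}$$

The absolute constants $A_1,A_2,1/\lambda,A_3$ are chosen sufficiently large, in this order. The initial point is the origin.

We take $f(x,y,\xi)=\xi$. A sample equals $F(x,y)$ plus independent noise with density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. This density has Fisher information $\pi^2/\sigma^2$.

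Since $q_t\le100+|\alpha_t|$ and $|\alpha_t|\le Q/2$, we have the following masking property for $t$ in block $j$:

$$\beta(r-t)>0,\ \ q_t-Q>-1\quad\Longrightarrow\quad\chi_j(r)=1,\ \ Q\le202,\ \ \|W_ja-b_j\|\le202,\ \ \|a\|\le51R.\tag{12}$$

**Lemma 6.** The function $F$ is $L_0$-smooth for an absolute constant $L_0$, and $(c/R^2)$-strongly concave in $y$. It satisfies $\arg\max_yF(0,y)=0$ and $\Phi(0)-\inf\Phi\le Cn$. If all $\|\theta_t\|\ge1/2$, then $\|\nabla\Phi(x)\|\ge c_0$ whenever $s_n<1/2$, where $c_0>0$ is absolute.

*Proof.* **Regularity.** The functions $w_j$ are convex, $C$-Lipschitz and $C$-smooth. The differences $w_j-w_0$ vanish for $\|y\|\ge CR$ and are bounded by $CR$. Since $|\chi_j''|\le C/R$, the function $Q\ge0$ is jointly $C$-smooth. It is also convex and even in $y$.

Where $q_t-Q>-1$, we have $Q\le202$ and $|\alpha_t|\le101$. There $\|\nabla Q\|^2\le CQ\le C$, and the derivatives of $q_t$ are bounded. Thus $\psi(q_t-Q)$ and its first two derivatives are bounded. Apart from its quadratic term, $-K$ is a convex combination of $Q$ and the functions $Q\vee q_t$. This gives strong concavity.

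The Hessian of $V$ has a diagonal $s$-block and boundedly many other nonzero entries. Each partial derivative of (11) in $s$ is bounded, so the $s$-gradient has norm at most $C\sqrt n$. Since $\pi$ is 1-Lipschitz and $\|D^2\pi\|\le C/\varrho$, composition preserves smoothness.

Finally, $-C\le\max_yK\le0$, $V\ge0$ and $V(0,0)\le C$, which give the gap bound. At $r=0$ the function $K$ is even in $y$, so its maximizer is zero.

**Nonstationarity.** Write $\Phi=\phi(r,s)+\lambda\varrho^2[x'/\varrho]$. If $\|x'\|\ge\varrho$, then $\|\nabla\Phi\|\ge\lambda\varrho/\sqrt2-C\sqrt n\ge1$. Otherwise, $D\pi=(I-\pi\pi^\top/\varrho^2)/[x'/\varrho]$ gives

$$\langle u_t,\nabla_{x'}\Phi\rangle=\partial_{s_t}\phi/[x'/\varrho]+\lambda's_t,\qquad\lambda'\in[\lambda/2,2\lambda].\tag{13}$$

If $s_t<1/2$, every contribution to $\partial_{s_t}\phi$ is nonpositive. So (13) proves the claim if some $s_t\le-1$, and we may assume that all $s_t>-1$. For small $\lambda$, it now suffices to show that $|\partial_r\phi|\ge1$, or that $\partial_{s_t}\phi\le-c$ for some $s_t\le1$.

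If some $s_t\in[1/2,3/4]$, then $\partial_{s_t}\phi\le-A_2+CA_1\le-1$. Otherwise all $g_t\in\{0,1\}$. If $g_t=0$ and $g_{t+1}=1$, then $\partial_{s_t}\phi\le-h'(s_t)\le-c$. In the remaining case there is $t\le n$ such that $g_i=1$ exactly for $i<t$.

If $|r-t|\ge1/4$, then $|\partial_rV|=1$. The function $\max_yK$ is bounded and $C$-weakly convex in $r$, so its derivative is bounded. Hence $|\partial_r\phi|\ge A_1-C\ge1$.

If $|r-t|<1/4$, then $K=-(Q\vee q_t)-\|y\|^2/(100R)^2$. Consider $a=10R\theta_t/\|\theta_t\|^2$, with $b_j=W_ja$ for the active blocks and all other coordinates zero. At this point $\|y\|\le88R$, $Q\le83$ and $90\le q_t\le94$, so $K\ge-96$. Since $K\le\alpha_t-100$, the maximizer has $\alpha_t\ge4$, and so $J(\alpha_t)\ge1$.

Let $p=\psi'(q_t-Q)$ at the maximizer. Pair the equation $\nabla_yK=0$ with $y$. Using $\langle\nabla_yQ,y\rangle\ge0$ and $\langle\nabla_yq_t,y\rangle\ge-\alpha_t$, we get

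$$p\,\alpha_t\ge2\|y\|^2/(100R)^2\ge\alpha_t^2/20000.$$

Thus $p\ge c$, and Danskin's theorem gives $\partial_{s_t}\phi\le-p\,h'(s_t)J(\alpha_t)\le-c$. □

### 4.2 Sample complexity analysis

Fix a deterministic algorithm that makes $N$ queries. We say that $\theta_t$ is *found* when a query satisfies $\beta(r-t)>0$, $Q\le202$ and $\alpha_t>1$.

**Lemma 7.** Let $k'=\min\{k,n\}$. Suppose that $m\ge\max\{C,\log N\}$, $k'R^4\le m$ and $N\le c\,n\sigma^2m^2R^2$. Then all $n$ vectors are found with probability at most $0.1$.

*Proof.* A query *hits* block $j$ if $\chi_j(r)=1$ and $\|W_ja-b_j\|\le202$. Maintain a subspace $E_j$, initially zero. At a hit with $\operatorname{dist}(a,E_j)>C_1$, add $a$ to $E_j$, where $C_1$ is a large constant. Let $D_j$ be the final dimension.

**Step 1: the subspaces stay small.** Condition on $U$ and all $\theta_t$. The prior of $W=(W_j)$ is $m$-strongly log-concave on a convex set. The logarithmic Sobolev inequality for such a law $\mu$ states that
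$$\mathrm{KL}(\nu\|\mu)\le\tfrac1{2m}\mathbb E_\nu\|\nabla\log(d\nu/d\mu)\|^2$$
(see [9]). Apply it to the posterior. Since $F$ does not depend on $W$ when $\|y\|\ge CR$, we have $\|\nabla_WF\|^2\le CR^2$. The score is a martingale, so the mutual information between $W$ and the transcript satisfies

$$\mathcal I\le CNR^2/(\sigma^2m).$$

Now suppose that $W$ is drawn independently of the transcript. Fix $i$ queries such that each $a$ is farther than $C_1$ from the span of the preceding ones. For an unconditioned Gaussian $W_j$, each is a hit with conditional probability at most
$$\Pr(\|\mathcal N(0,I/m)\|\le202/C_1)\le e^{-3m}.$$
The norm conditioning costs a factor of at most 2. Hence $\Pr(D_j\ge i)\le2N^ie^{-3mi}$, and $\mathbb Ee^{mD_j}\le e^2$. In this experiment the $D_j$ are independent given the transcript.

The variational formula for relative entropy now gives, in the true experiment,

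$$m\sum_j\mathbb ED_j\le CNR^2/(\sigma^2m)+2n.\tag{14}$$

**Step 2: small subspaces miss most vectors.** Condition on $U$ and $W$, and fix $t$ in block $j$. Let $X_i$ be the gradient in $\theta_t$ of the log-likelihood of the first $i$ samples. By (12), the increments of this martingale vanish except at hits. At a hit, the increment is the noise score times a scalar multiple of $a/R$, and the scalar is at most $\beta(r-t)$ in absolute value.

Update $E_j$ before the $i$-th sample is revealed. Let $e_i$ be the added orthonormal direction, or zero if none is added. The update reduces $\|\operatorname{proj}_{E_j^\perp}X\|^2$ by $\langle e_i,X_{i-1}\rangle^2$. The sample then increases its expectation by at most $C\beta(r_i-t)/(\sigma^2R^2)$, because $\operatorname{dist}(a,E_j)\le C_1$. Therefore

$$\sum_i\mathbb E\langle e_i,X_{i-1}\rangle^2\le\frac C{\sigma^2R^2}\sum_i\mathbb E\beta(r_i-t).\tag{15}$$

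When $e_i\ne0$, condition on the past, the other vectors, and the part of $\theta_t$ orthogonal to $e_i$. Then $\zeta=\langle e_i,\theta_t\rangle$ has density proportional to $e^{-m\zeta^2/2}$ times the likelihood, on a symmetric interval. Integration by parts has a nonnegative boundary term, so
$$m\mathbb E\zeta^2\le1+\mathbb E[\zeta\langle e_i,X_{i-1}\rangle].$$
By Young's inequality, $\mathbb E\zeta^2\le2/m+\mathbb E\langle e_i,X_{i-1}\rangle^2/m^2$.

Sum over $i$ and $t$, and use (14), (15) and $\sum_t\beta(r-t)\le1$:

$$\begin{aligned}
\sum_t\mathbb E\|\operatorname{proj}_{E_{\lceil t/k\rceil}}\theta_t\|^2&\le\frac{2k'}m\sum_j\mathbb ED_j+\frac{CN}{\sigma^2R^2m^2}\\
&\le\frac{CN}{\sigma^2R^2m^2}\Big(1+\frac{k'R^4}m\Big)+\frac{4n}m.
\end{aligned}\tag{16}$$

A query that finds $\theta_t$ is a hit with $\|a\|\le51R$ and $\langle\theta_t,a\rangle>R$. It forces
$$\|\operatorname{proj}_{E_j}\theta_t\|\ge(R-2C_1)/(51R)\ge1/102.$$
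The right side of (16) is an arbitrarily small constant times $n$, so Markov's inequality completes the proof. □

**Theorem 2 (Lower Bound).** There are absolute constants $c,C$ with the following property. Suppose that $T,\kappa\ge C$ and $\min\{d_1/T,d_2\}\ge C\log((2+S)Td_2)$. Consider any randomized algorithm that uses at most

$$c\,ST\,d_2^2\min\big\{\kappa,\ d_2^{4/9}+\sqrt{d_2/T}\big\}$$

samples. Then on some problem satisfying Assumptions 1–3, its output $\hat x$ satisfies both $\|\nabla M(\hat x)\|>\epsilon$ and $\|\nabla\Phi(\hat x)\|>\epsilon$ with probability at least $2/3$.

*Proof.* We may assume that $c_0\le1\le L_0$. Choose units so that $L=L_0$ and $\epsilon=c_0/3$. Then $\Delta=\Theta(T)$ and $\sigma^2=\Theta(S)$. Use (11) with

$$n=\lfloor c'T\rfloor,\qquad R^2=c'\min\big\{\kappa,\max\{m^{4/9},\sqrt{m/n}\}\big\},$$

for a small constant $c'$. Lemma 6 verifies the assumptions. Either $kR^4\le m$ or $nR^4\le m$, so Lemma 7 applies. Since the instance is random, it suffices to treat deterministic algorithms.

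Let $t_i$ be the first index whose vector has not been found by the first $i$ queries, with $t_i=n+1$ if there is none. It is determined by the queries, $W$ and the $\theta_t$. Consider a modified oracle that answers query $i$ after setting $s_t=0$ for all $t\ge t_i$.

The two oracles agree on query $i$ if $s_t\le1/4$ for all $t\ge t_i$. Indeed, $g_t$ and $G(s_t)$ then vanish for these indices. The only remaining dependence on them is through $q_{t_i}$. By (12), and since $J=0$ on $(-\infty,1]$, that dependence would require finding $\theta_{t_i}$.

Regard the output as query $N+1$. In the modified experiment, fix $W$, all $\theta_t$ and the noise. The event $\{t_{i-1}\le t\}$, and query $i$ on this event, are determined by $u_1,\dots,u_{t-1}$. Since $\|\pi(x')\|\le\varrho$, the spherical cap bound gives

$$\Pr\big(s_t>1/4\text{ at query }i\text{ for some }i\text{ and some }t\ge t_{i-1}\big)\le(N+1)\,n\,e^{-(d_1-n)/(32\varrho^2)}\le0.1.$$

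Outside this event the two experiments coincide. Also, all $\|\theta_t\|\ge1/2$ except with probability $ne^{-cm}\le0.1$. Together with Lemma 7, this shows that with probability at least $0.7$, Lemma 6 applies and the output has $s_n\le1/4$. Then $\|\nabla\Phi(\hat x)\|\ge c_0>\epsilon$.

If $\|\nabla M(\hat x)\|\le\epsilon$, the proximal point of $\hat x$ would lie within $1/6$ of $\hat x$ and satisfy $\|\nabla\Phi\|\le\epsilon$. It would also have $s_n<1/2$, contradicting Lemma 6. □

**Corollary 1.** Suppose that $T\ge C$, $C\le\kappa\le d_2^{5/9}$, $S\ge(d\kappa\iota)^{C_0}T$ and $CT\log(Sd_2)\le d_1\le d_2^{17/18}$. Under Assumptions 1–3, the optimal number of samples for finding an $\epsilon$-stationary point with probability $0.9$ is

$$\tilde\Theta\Big(\frac{\sigma^2L^3\Delta}{\epsilon^6}\,d_2^2\min\big\{\kappa,\ d_2^{4/9}+\sqrt{d_2/T}\big\}\Big).$$

If also $T\ge d_2^{1/9}$, this equals $\tilde\Theta\big(\sigma^2L^3\Delta\,\epsilon^{-6}\min\{\kappa d_2^2,\ d_2^{22/9}\}\big)$.

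*Proof.* We have $\bar S\le2S$, $\kappa^{4/5}\le d_2^{4/9}$ and $\kappa d_1^2\le d_2^{22/9}$. The smaller of the two bounds in Theorem 1 therefore matches Theorem 2. □

**Remark 2.** Both proofs balance the same two costs, in units of $S$. Working with a geometry of accuracy $R$ costs $R^2d_2^2$ per step. Learning that geometry costs $d_2^3/R^2$, and it lasts for $\sqrt R$ steps. The costs per step agree at $R=d_2^{2/9}$.

The restrictions $\kappa\le d_2^{5/9}$ and $d_1\le d_2^{17/18}$ come from the two debiasing steps in Algorithm 2, and Theorem 2 needs neither. Whether its bound is attained without them remains open.
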